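# On Nearly Optimal Noise for Local Mutual-Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local mutual-information privacy (LMIP) rates a mechanism by the mutual information between its input and its output. Ngo, Östman, and Graell i Amat showed that it implies $(\epsilon,\delta)$-local differential privacy (LDP) only with $\delta$ above a positive floor, and that Gaussian noise is optimal for LMIP under average power constraints. We determine how far the first result improves for additive noise whose leakage is within $\eta$ of the minimum for its power budget. Fix $\rho$, the data energy divided by twice the noise power per coordinate, and let $L=\min\{\epsilon,\ln(\rho/\eta)\}\to\infty$ in dimension $d\gg1/\eta$. The worst-case $\delta$ is then $(4\rho+o(1))/L$ if leakage is measured under an average power constraint on the data, and $(\rho+o(1))/\ln L$ under a peak power constraint. The floor therefore vanishes only like $1/\ln(1/\eta)$ or $1/\ln\ln(1/\eta)$. Under the average power constraint, it drops to $\eta^{1-o(1)}$ if the noise is invariant under permutations and sign changes of its coordinates. For this class, we find the worst LDP curve over all dimensions up to absolute constant factors, for all $\epsilon$, $\rho$, and $\eta$.

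## I. Introduction

A client in a federated system often protects a vector by clipping its norm and adding noise. The required accuracy sets the power of the noise, and a privacy criterion selects its shape. The usual criterion is $(\epsilon,\delta)$-local differential privacy (LDP) [2]. Local mutual-information privacy (LMIP) [1], [3] instead bounds the capacity of the channel from the data to the released vector.

Ngo, Östman, and Graell i Amat [1] found the optimal conversion from context-independent LMIP to LDP. For a leakage of $\mu$ nats, the guaranteed $\delta$ never falls below a floor $\bar p_\mu$, however large $\epsilon$ is. This floor is about $e\mu$ for small $\mu$ and equals $1$ for $\mu\ge\ln2$. They concluded that LMIP is unsuitable as a design objective. They also proved that, under average power constraints, the best additive noise for LMIP is Gaussian, and the Gaussian mechanism has no floor. Thus a bound on the leakage leaves a floor, while exact minimization removes it. This raises the question of what approximate minimization guarantees.

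Earlier results do not settle this question. The extremal mechanism in [1] has a binary output and meets no accuracy requirement. The optimality of Gaussian noise [4], [5] has a stable form that follows from the entropy power inequality [6]: an excess leakage $\eta$ bounds the divergence of the noise from the Gaussian by $(1+d/(2\rho))\eta$, with $\rho$ as in (1). This is uninformative when $d\eta$ is large. Dong, Su, and Zhang [7] proved that certain log-concave noises approach Gaussian differential privacy [8] in most directions, whereas LDP concerns the worst direction. Wei, Bienstock, and Polychroniadou [9] showed that, for small $\delta$, additive noise cannot asymptotically outperform the Gaussian mechanism in high dimension. We ask how much worse a noise can be when LMIP rates it as nearly optimal.

In this paper, we answer this question with matching bounds and constructions. The table gives the worst floor for fixed $\rho$, as $\eta\to0$ and $d\eta\to\infty$.

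| Mechanisms | Constraint on the data | Worst floor |
|---|---|---|
| All with leakage at most $\mu$ [1] | either | $\bar p_\mu$ |
| $\eta$-optimal noise (Theorem 2) | peak power | $(\rho+o(1))/\ln\ln(1/\eta)$ |
| $\eta$-optimal noise (Theorem 1) | average power | $(4\rho+o(1))/\ln(1/\eta)$ |
| Symmetric $\eta$-optimal noise (Theorem 3) | average power | $\eta^{1-o(1)}$ |

The upper bounds require no smoothness or log-concavity. Their proofs borrow on–off inputs from the theory of capacity per unit cost [10], superposition of inputs [11], and standard tools of Gaussian analysis [12]–[14].

*Notation:* Information is measured in nats, and vectors are in boldface. We write $\Gamma$ for the standard Gaussian measure, $\phi$ for its density, and $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$. The density of $\mathcal N(\mathbf 0,\kappa\mathsf I_d)$ is $\phi_\kappa$, and $\Phi$ is the standard normal distribution function. Finally, $\mathrm{KL}$ is the Kullback–Leibler divergence, $H_{\rm b}$ is the binary entropy, and $x_+=\max\{x,0\}$.

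## II. Local Privacy Notions for Additive Noise

We study mechanisms $M(\mathbf x)=\mathbf x+\mathbf Y$ on $\mathbb R^d$. A *noise* is a random vector $\mathbf Y$, independent of the data, with $\mathbb E\|\mathbf Y\|^2\le d$. This is the model of [1, Sec. IV], scaled so that $\sigma=1$. The data have power $\Delta^2>0$ per coordinate, and we set

$$R=\sqrt d\,\Delta,\qquad \rho=R^2/2,\qquad s=2R.\tag{1}$$

**Definition 1 (LMIP [1]).** The context-independent LMIP parameters of $\mathbf Y$ under the average and the peak power constraint are

$$\mu^{\rm av}(\mathbf Y)=\sup_{\mathbb E\|\mathbf X\|^2\le R^2}I(\mathbf X;\mathbf X+\mathbf Y),\qquad \mu^{\rm pk}(\mathbf Y)=\sup_{\|\mathbf X\|\le R}I(\mathbf X;\mathbf X+\mathbf Y).$$

Let $\mu_*^{\rm av}$ and $\mu_*^{\rm pk}$ be their infima over all noises. By [1, Thm. 3], $\mu_*^{\rm av}=\frac d2\ln(1+\Delta^2)$. In Appendix A, we check that

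$$\rho-2\rho^2/d\le\mu_*^{\rm pk}\le\mu_*^{\rm av}\le\rho.\tag{2}$$

Hence $\rho$ is the limit of the optimal leakage as $d\to\infty$.

**Definition 2 (LDP curve).** The LDP curve of $\mathbf Y$, for data in the ball of radius $R$, is

$$\delta_{\mathbf Y}(\epsilon)=\sup_{\|\mathbf v\|\le s}\ \sup_{\mathcal E}\big(\mathbb P[\mathbf Y+\mathbf v\in\mathcal E]-e^\epsilon\,\mathbb P[\mathbf Y\in\mathcal E]\big),\qquad\epsilon\ge0.$$

Its *floor* is $\delta_{\mathbf Y}(\infty)=\lim_{\epsilon\to\infty}\delta_{\mathbf Y}(\epsilon)$.

**Definition 3 ($\eta$-optimal noise).** Let $\mathrm c\in\{\mathrm{av},\mathrm{pk}\}$ and $\eta>0$. A noise is $\eta$-optimal for the constraint $\mathrm c$ if $\mu^{\rm c}(\mathbf Y)\le\mu_*^{\rm c}+\eta$. We write $\delta^{\rm c}_{d,\eta}(\epsilon)$ for the supremum of $\delta_{\mathbf Y}(\epsilon)$ over these noises.

The function $\delta^{\rm c}_{d,\eta}$ is thus the best conversion rule from $\eta$-optimality to LDP. We will compare it with the Gaussian mechanism. Define

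$$\Psi(q)=\Phi\big(\Phi^{-1}(q)+s\big)\ \text{ for }q\in[0,1],\qquad\Psi(q)=1\ \text{ for }q>1.$$

This function is concave and nondecreasing, and $\Psi(q)=q^{1-o(1)}$ as $q\to0$ for fixed $\rho$. The Gaussian mechanism has the LDP curve $\delta_G(\epsilon)=\max_{q\in[0,1]}\{\Psi(q)-e^\epsilon q\}$ [8], which decays like $\exp(-(1+o(1))\epsilon^2/(16\rho))$.

## III. Relation Between Nearly Optimal LMIP and LDP

In this section, $\epsilon$ may be infinite, and

$$L=\min\{\epsilon,\ \ln(\rho/\eta)\}.$$

### A. Average Power Constraint

**Theorem 1 (Average power).**

(a) For all $d$, $\rho$, $\eta$, and $\epsilon$ such that $L\ge3$,
$$\delta^{\rm av}_{d,\eta}(\epsilon)\le\frac{(4+1/L)\,\rho}{L-\ln(1+L)-1}.$$

(b) Fix $\rho$. If $L\to\infty$ and $d\eta\to\infty$, then
$$\delta^{\rm av}_{d,\eta}(\epsilon)=\frac{4\rho+o(1)}{L}.$$

*Proof:* See Appendices B and D. ∎

Three remarks are in order.

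- The floor tends to zero with $\eta$, uniformly in $d$. This holds even when the leakage exceeds one bit, where [1, Thm. 1(a)] gives no guarantee.
- The convergence is very slow. In high dimension, guaranteeing a small floor $\delta$ requires $\eta\le\exp(-(4\rho+o(1))/\delta)$. Even for smaller $\eta$, reaching this $\delta$ requires $\epsilon\ge(4\rho+o(1))/\delta$.
- The dimension in (b) is nearly the smallest possible. By Theorem 3(a) below, the floor is at most $400\,\Psi(d\eta)$. It is therefore polynomially small in $\eta$ if $d\le\eta^{-\alpha}$ for a fixed $\alpha<1$.

### B. Peak Power Constraint

Clipping imposes a peak power constraint. If leakage is measured under that constraint, the guarantee is weaker by a further logarithm.

**Theorem 2 (Peak power).** Fix $\rho$.

(a) If $L'=\min\{L,\ln d\}\to\infty$, then $\delta^{\rm pk}_{d,\eta}(\epsilon)\le(\rho+o(1))/\ln L'$.

(b) If $L\to\infty$ and $d\eta\to\infty$, then
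$$\delta^{\rm pk}_{d,\eta}(\epsilon)=\frac{\rho+o(1)}{\ln L}.$$

*Proof:* See Appendices C and D. ∎

For instance, some noises leak at most $d^{-0.99}$ nats more than the optimum and have a floor of $(\rho+o(1))/\ln\ln d$. In high dimension, guaranteeing a floor $\delta$ requires an excess leakage that is doubly exponentially small in $1/\delta$.

The second logarithm has a geometric cause. Under the average constraint, a rarely used input can test a shift of length $2R$ directly. Under the peak constraint, an input can move only a distance $R$ from the center of the ball. Antipodal points are then compared in two steps, and each step costs a logarithm.

Both lower bounds use a noise that is Gaussian in all coordinates but one. In that coordinate, a narrow bump of small mass lies just below a point beyond which the density is negligible.

## IV. The Stability of the Gaussian Mechanism

Call a noise *symmetric* if its law is invariant under permutations and sign changes of the coordinates. This covers spherically symmetric noise, independent and identically distributed (i.i.d.) symmetric coordinates, and densities that depend on an $\ell_p$ norm. For such noise, the relevant curve is

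$$B_\eta(\epsilon)=\max_{q\in[0,1]}\Big\{\Psi(q)-e^\epsilon\big(\sqrt q-\sqrt\eta\big)_+^2\Big\}.\tag{3}$$

Note that $B_0=\delta_G$ and that $B_\eta(\epsilon)\to\Psi(\eta)$ as $\epsilon\to\infty$.

**Theorem 3 (Symmetric noise).** Consider the average power constraint, and let $\rho,\eta>0$ and $0\le\epsilon<\infty$.

(a) Let $\mathbf Y$ be symmetric and $\eta$-optimal, in any dimension. For all $\|\mathbf v\|\le s$ and all measurable $\mathcal E$,
$$\sqrt{\mathbb P[\mathbf Y+\mathbf v\in\mathcal E]}\le\sqrt{\Psi\Big(\big(\sqrt{\mathbb P[\mathbf Y\in\mathcal E]}+5\sqrt\eta\big)^2\Big)}+5\sqrt\eta.\tag{4}$$
Moreover, $\delta_{\mathbf Y}(\epsilon)\le400\,B_\eta(\epsilon)$. Without symmetry, both bounds hold with $d\eta$ in place of $\eta$.

(b) For $d=1$, some symmetric $\eta$-optimal noise has $\delta_{\mathbf Y}(\epsilon)\ge B_\eta(\epsilon)/1200$.

(c) For every $d$ and every $\eta\le\ln2$, the supremum of the floor over $\eta$-optimal noises with i.i.d. symmetric coordinates is at least $1-e^{-\eta}$.

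*Proof:* See Appendix E. ∎

At $\eta=0$, inequality (4) is the definition of $s$-Gaussian differential privacy. Its error terms depend on neither $d$ nor $\rho$. By (a) and (b), $B_\eta$ is the best dimension-free conversion rule for symmetric noise, up to absolute constants. By (a) and (c), for fixed $\rho$ the worst floor is $\eta^{1-o(1)}$, uniformly in $d$.

Any noise can be made symmetric by applying a uniformly random signed permutation to it. This preserves its power. It also cannot increase its leakage, because mutual information is convex in the channel.

## V. Conclusions

We determined how much the conversion from LMIP to LDP in [1] improves for nearly optimal additive noise. In high dimension, the floor decays as $1/\ln(1/\eta)$ under the average power constraint and as $1/\ln\ln(1/\eta)$ under the peak power constraint, with sharp constants. The warning in [1] against designing for LMIP therefore applies even to designs that are very close to optimal. Under the average power constraint, symmetrizing the noise makes the floor nearly linear in $\eta$. We have not determined the sharp behavior of $\delta^{\rm av}_{d,\eta}$ and $\delta^{\rm pk}_{d,\eta}$ when $d\eta$ stays bounded, and we have not optimized the constants in Theorem 3.

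## Appendix

The upper bounds rest on three lemmas.

**Lemma 1.** Let $J\sim\mathrm{Ber}(p)$ with $0<p<1$. For a random vector $\mathbf Z$ and a set $\mathcal E$, let $a=\mathbb P[\mathbf Z\in\mathcal E\mid J=1]$ and $b=\mathbb P[\mathbf Z\in\mathcal E\mid J=0]$. If $a>0$, then
$$a\Big(\ln\frac a{pa+b}-1\Big)\le\frac{I(J;\mathbf Z)}p.$$

*Proof:* We have $I(J;\mathbf Z)\ge p\,\mathrm{KL}(P_{\mathbf Z\mid J=1}\|P_{\mathbf Z})$ and $\mathbb P[\mathbf Z\in\mathcal E]\le pa+b$. By data processing, the divergence is at least $a\ln\frac a{pa+b}+(1-a)\ln(1-a)$. The last term is at least $-a$. ∎

The next lemma shows that a nearly optimal noise is close to one whose density ratio to $\Gamma$ varies slowly.

**Lemma 2.** Let $\mathbf Y$ be $\eta$-optimal for the constraint $\mathrm c$. If $\mathrm c=\mathrm{av}$, put $\eta'=\eta$. If $\mathrm c=\mathrm{pk}$, assume $d\ge64$ and put $\eta'=2\eta+C_\rho d^{-1/3}$, for a suitable $C_\rho$ that depends only on $\rho$. Then $\mathbf Y$ has a density $u^2\phi$ with $u\ge0$, and the following hold.

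(i) Some spherically symmetric input $\mathbf X_0$ with a density obeys the constraint and satisfies $I(\mathbf X_0;\mathbf X_0+\mathbf Y)\ge\mu^{\rm c}(\mathbf Y)-\eta'$.

(ii) Some smooth function $w>0$, invariant under every orthogonal map that preserves the law of $\mathbf Y$, satisfies
$$\|w\|_\Gamma\le1,\qquad\|u-w\|_\Gamma^2\le\eta',\qquad s^2\|\nabla w\|_\Gamma^2\le4d\eta'.$$

*Proof:* If $\mathrm c=\mathrm{av}$, let $\kappa=\Delta^2$, $\mathbf X_0\sim\mathcal N(\mathbf 0,\kappa\mathsf I_d)$, and $\omega=1$. If $\mathrm c=\mathrm{pk}$, let $\kappa=\Delta^2/(1+d^{-1/3})$, let $\mathbf X_0$ be $\mathcal N(\mathbf 0,\kappa\mathsf I_d)$ conditioned on the ball of radius $R$, and let $\omega$ be the probability of the conditioning event. In both cases, $\mathbf X_0$ has mean zero and a density bounded by $\phi_\kappa/\omega$.

Let $\mathbf Z=\mathbf X_0+\mathbf Y$, and write its density as $k\phi_{1+\kappa}$. Since $I_0=I(\mathbf X_0;\mathbf Z)$ is finite, some translate of $P_{\mathbf Y}$ is absolutely continuous with respect to $P_{\mathbf Z}$. Hence $\mathbf Y$ has a density $u^2\phi$, and
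$$I_0=\mathbb E\ln\frac{\phi(\mathbf Y)}{\phi_{1+\kappa}(\mathbf Z)}-2\,\mathbb E\ln\frac{\sqrt{k(\mathbf Z)}}{u(\mathbf Y)}.$$

Put $r=1/(1+\kappa)$, so that $1-r=r\kappa$. The first term equals
$$\frac d2\ln(1+\kappa)+\frac r2\big(\mathbb E\|\mathbf X_0\|^2-\kappa\,\mathbb E\|\mathbf Y\|^2\big).$$
For the second term, define $w(\mathbf y)=\int u(\sqrt r\,\mathbf y+\sqrt{1-r}\,\mathbf g)\,\Gamma(\mathrm d\mathbf g)$. This function is smooth and positive, has the stated invariance, and satisfies $\|w\|_\Gamma\le\|u\|_\Gamma=1$. Gaussian conditioning and the Cauchy–Schwarz inequality give
$$\omega\,\mathbb E\frac{\sqrt{k(\mathbf Z)}}{u(\mathbf Y)}\le\iint u(\mathbf y)\sqrt{k(\mathbf z)}\,\phi(\mathbf y)\phi_\kappa(\mathbf z-\mathbf y)\,\mathrm d\mathbf y\,\mathrm d\mathbf z=\int w(\sqrt r\,\mathbf z)\sqrt{k(\mathbf z)}\,\phi_{1+\kappa}(\mathbf z)\,\mathrm d\mathbf z\le\|w\|_\Gamma.$$
By Jensen's inequality and $\mathbb E\|\mathbf Y\|^2\le d$,
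$$I_0\ge\frac d2\ln(1+\kappa)-\frac r2\big(d\kappa-\mathbb E\|\mathbf X_0\|^2\big)+2\ln\omega-\ln\|w\|_\Gamma^2.\tag{5}$$

If $\mathrm c=\mathrm{av}$, the first three terms sum to $\mu_*^{\rm av}$, while $I_0\le\mu^{\rm av}(\mathbf Y)\le\mu_*^{\rm av}+\eta$. This gives (i) and $1-\|w\|_\Gamma^2\le-\ln\|w\|_\Gamma^2\le\eta'$.

If $\mathrm c=\mathrm{pk}$, recall that a $\chi^2_d$ variable has variance $2d$. Therefore
$$1-\omega\le2d^{-1/3}\le\tfrac12,\qquad d\kappa-\mathbb E\|\mathbf X_0\|^2\le\kappa\sqrt{2d}/\omega.$$
Since $\Delta^2=2\rho/d$, the first three terms of (5) sum to at least $\rho-C_\rho d^{-1/3}/2$ for a suitable $C_\rho$. Also, $I_0\le\mu^{\rm pk}(\mathbf Y)\le\rho+\eta$ by (2). This gives (i) and $1-\|w\|_\Gamma^2\le\eta'/2$.

Finally, let $u=\sum_ju_j$ be the Hermite expansion of $u$ by total degree. Then $w=\sum_jr^{j/2}u_j$ and $\|\nabla w\|_\Gamma^2=\sum_jjr^j\|u_j\|_\Gamma^2$ [12, Sec. 2.7]. The inequalities $(1-r^{j/2})^2\le1-r^j$ and $\kappa jr^j\le1-r^j$ yield
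$$\|u-w\|_\Gamma^2\le1-\|w\|_\Gamma^2,\qquad\kappa\|\nabla w\|_\Gamma^2\le1-\|w\|_\Gamma^2.$$
As $s^2/\kappa=4d$ in the first case and $s^2/\kappa\le8d$ in the second, (ii) follows. ∎

**Lemma 3.** In the setting of Lemma 2, let $\mathbf n$ be a unit vector and put $\vartheta_{\mathbf n}=\|u-w\|_\Gamma+2s\|\partial_{\mathbf n}w\|_\Gamma$. For $t\in[0,s]$ and measurable $\mathcal E$,
$$\sqrt{\mathbb P[\mathbf Y+t\mathbf n\in\mathcal E]}\le\sqrt{\Psi\Big(\big(\sqrt{\mathbb P[\mathbf Y\in\mathcal E]}+\vartheta_{\mathbf n}\big)^2\Big)}+\vartheta_{\mathbf n}.$$

*Proof:* We may assume that $\mathcal E$ has positive Lebesgue measure. Put $D=\|\partial_{\mathbf n}w\|_\Gamma$, $F(t)=\int_{\mathcal E-t\mathbf n}w^2\,\mathrm d\Gamma\in(0,1]$, and $z=\sqrt F$. By the triangle inequality, $z(t)$ is within $\|u-w\|_\Gamma$ of $\sqrt{\mathbb P[\mathbf Y+t\mathbf n\in\mathcal E]}$. It therefore suffices to prove that, for every $c>2D$,
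$$z(t)\le\sqrt{\Psi\big((z(0)+cs)^2\big)}+cs.\tag{6}$$

*Step 1: a differential inequality.* The inequalities of Talagrand [14] and Gross [13] state that a probability measure $\nu=v^2\Gamma$ on $\mathbb R$ satisfies
$$W_2^2(\nu,\Gamma)\le2\,\mathrm{KL}(\nu\|\Gamma)\le4\|v'\|_\Gamma^2,$$
where $W_2$ is the quadratic Wasserstein distance. Let $m=\|w\|_\Gamma^2$, let $\tilde{\mathbf Y}$ have density $w^2\phi/m$, and let $\nu$ be the law of $S=\langle\tilde{\mathbf Y},\mathbf n\rangle$. By Cauchy–Schwarz, $\|v'\|_\Gamma^2\le D^2/m$. Hence some standard normal variable $\xi$, a function of $S$, satisfies $\mathbb E(S-\xi)^2\le4D^2/m$.

Let $U(q)=\phi(\Phi^{-1}(q))$, which is concave with $U(0)=0$. Every event $\mathcal A$ satisfies $|\mathbb E[\xi\mathbb 1_{\mathcal A}]|\le U(\mathbb P[\mathcal A])$, since tail events of $\xi$ are extremal. Taking $\mathcal A=\{\tilde{\mathbf Y}\in\mathcal E-t\mathbf n\}$, of probability $F/m$, gives
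$$\Big|\int_{\mathcal E-t\mathbf n}\langle\mathbf y,\mathbf n\rangle w^2\,\mathrm d\Gamma\Big|\le mU(F/m)+2D\sqrt F\le U(F)+2D\sqrt F.$$
The function $\partial_{\mathbf n}(w^2\phi)=(2w\,\partial_{\mathbf n}w-\langle\mathbf y,\mathbf n\rangle w^2)\phi$ is integrable. Thus $F$ is continuously differentiable, and $|F'|\le U(F)+4D\sqrt F$. Consequently,
$$z'\le\psi(z)+c,\qquad\text{where }\psi(z)=U(z^2)/(2z).$$

*Step 2: comparison with the Gaussian case.* We have $\psi(\sqrt{\Phi(x)})=\phi(x)/(2\sqrt{\Phi(x)})$. This is log-concave in $x$, because $1+(\ln\Phi)''(x)$ is the variance of a truncated normal variable and is thus positive. It also vanishes as $x\to\pm\infty$. So $\psi$ increases up to some point $z^*$ and decreases afterwards.

If $z(0)+cs\ge1$, then (6) is trivial. Otherwise, define $\zeta>0$ by
$$\zeta(t)^2=\Phi\big(\Phi^{-1}((z(0)+cs)^2)+t\big),$$
so that $\zeta'=\psi(\zeta)$. Let $g=z-\zeta$. Let $t^*$ be the first time in $[0,s]$ at which $\zeta\ge z^*$, or $s$ if there is none.

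Before $t^*$, we have $g'\le c$ whenever $g\le0$. Since $g(0)=-cs$, it follows that $g\le0$ on $[0,t^*]$. After $t^*$, we have $g'\le c$ whenever $g\ge0$, so $g\le cs$. Hence $z(t)\le\zeta(s)+cs$, which is (6). ∎

### A. Proof of (2)

Only the first inequality needs proof. Let $\mathbf X$ be uniform on $\{\pm\Delta\}^d$ and let $\mathbf Z=\mathbf X+\mathbf Y$. Bound $H(\mathbf X\mid\mathbf Z)$ by the cross-entropy with the conditional law $\prod_ie^{x_iz_i}/(2\cosh(\Delta z_i))$. Since $\ln\cosh x\le x^2/2$,
$$I(\mathbf X;\mathbf Z)\ge\mathbb E\langle\mathbf X,\mathbf Z\rangle-\frac{\Delta^2}2\mathbb E\|\mathbf Z\|^2\ge2\rho-\rho(1+\Delta^2)=\rho-\frac{2\rho^2}d.$$

### B. Proof of Theorem 1(a)

Let $\mathbf Y$ be $\eta$-optimal, $\|\mathbf v\|\le s$, and $J\sim\mathrm{Ber}(p)$. The vector $\mathbf X_1=(J-p)\mathbf v$ has mean zero and power $P_1=p(1-p)\|\mathbf v\|^2\le R^2$. Add an independent $\mathbf X_2\sim\mathcal N(\mathbf 0,\frac{R^2-P_1}d\mathsf I_d)$, and let $\mathbf Z=\mathbf X_1+\mathbf X_2+\mathbf Y$. The input $\mathbf X_1+\mathbf X_2$ obeys the constraint, so the chain rule gives
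$$\mu_*^{\rm av}+\eta\ge I(\mathbf X_2,J;\mathbf Z)=I(\mathbf X_2;\mathbf Z)+I(J;J\mathbf v+\mathbf Y).$$

For a white Gaussian input, white Gaussian noise minimizes the mutual information among noises of a given total power [4], [5]. Since $\mathbf X_1+\mathbf Y$ has power at most $d+P_1$,
$$I(\mathbf X_2;\mathbf Z)\ge\frac d2\ln\frac{d+R^2}{d+P_1}\ge\mu_*^{\rm av}-\frac{P_1}2.$$
Therefore $I(J;J\mathbf v+\mathbf Y)\le\eta+4\rho p$.

Let $a=\mathbb P[\mathbf Y+\mathbf v\in\mathcal E]$ and $b=\mathbb P[\mathbf Y\in\mathcal E]$. Because $\delta_{\mathbf Y}(\epsilon)\le\delta_{\mathbf Y}(L)$, it suffices to bound $a$ when $b<e^{-L}a$. Take $p=Le^{-L}$. Then $\eta/p\le\rho/L$ and $pa+b\le(1+L)e^{-L}a$. Lemma 1 gives
$$a\big(L-\ln(1+L)-1\big)\le4\rho+\rho/L,$$
and the factor in parentheses is positive for $L\ge3$.

### C. Proof of Theorem 2(a)

Let $\mathbf Y$ be $\eta$-optimal, and take $\mathbf X_0$ and $\eta'$ from Lemma 2. Since $\eta\le\rho e^{-L'}$ and $d\ge e^{L'}$, we have $\eta'=O(e^{-L'/3})$. Fix $\|\mathbf v\|\le R$ and $\mathcal E$, and define
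$$a_j=\mathbb P[\mathbf Y+j\mathbf v\in\mathcal E],\qquad b_j=\mathbb P[\mathbf X_0+\mathbf Y+j\mathbf v\in\mathcal E].$$
Every shift of length at most $s$ has the form $2\mathbf v$, so it suffices to bound $a_2$ when $a_0\le e^{-L'}$. All estimates below are uniform in $\mathbf Y$, $\mathbf v$, and $\mathcal E$.

*1) From $a_j$ to $b_j$.* The direction $\mathbf n=\mathbf X_0/\|\mathbf X_0\|$ is uniform, so $\mathbb E\|\partial_{\mathbf n}w\|_\Gamma^2=\|\nabla w\|_\Gamma^2/d$. Lemma 2(ii) and Minkowski's inequality give $\mathbb E\vartheta_{\mathbf n}^2\le25\eta'$. Apply Lemma 3 to the set $\mathcal E-j\mathbf v$, conditionally on $\mathbf X_0$. Squaring, and averaging by the concavity of $\Psi$, we get
$$b_j\le2\Psi(2a_j+50\eta')+50\eta'.\tag{7}$$

*2) From $b_j$ to $a_{j+1}$.* Let $J\sim\mathrm{Ber}(p)$ with $p=e^{-L'/4}$, independent of $\mathbf X_0$. Let $\mathbf X=\mathbf v$ if $J=1$ and $\mathbf X=\mathbf X_0$ otherwise. With $I_0=I(\mathbf X_0;\mathbf X_0+\mathbf Y)\le\rho+\eta$, the chain rule gives
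$$\mu^{\rm pk}(\mathbf Y)\ge I(\mathbf X;\mathbf X+\mathbf Y)=I(J;\mathbf X+\mathbf Y)+(1-p)I_0.$$
By Lemma 2(i), $I(J;\mathbf X+\mathbf Y)\le\eta'+p(\rho+\eta)=p(\rho+o(1))$. If $a_{j+1}>0$, Lemma 1 applied to $\mathcal E-j\mathbf v$ yields
$$a_{j+1}\Big(\ln\frac{a_{j+1}}{p+b_j}-1\Big)\le\rho+o(1).\tag{8}$$

*3) Iteration.* Recall that $\Psi(q)=q^{1-o(1)}$. By (7), $b_0\le e^{-L'/4}$ for large $L'$. If $a_1\ge1/L'$, the factor in parentheses in (8) with $j=0$ is at least $L'/4-\ln(2L')-1$. In either case, $a_1=O(1/L')$.

Now (7) gives $b_1\le(L')^{-1+o(1)}$. If $a_2\ge(\ln L')^{-2}$, the factor in (8) with $j=1$ is at least $(1-o(1))\ln L'$. In either case, $a_2\le(\rho+o(1))/\ln L'$.

### D. Proof of Theorems 1(b) and 2(b)

The upper bounds follow from parts (a), since $L'=L$ once $d\eta\ge\rho$. For the lower bounds, fix $\theta\in(0,1/4)$. Implied constants may depend on $\theta$ and $\rho$.

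*1) A scalar noise.* Put $t_1=(1-2\theta)s$ and $t_2=(1-\theta)s$, and choose $\ell$, $\tau$, and $A$ as follows.

| Constraint | $\ell$ | $\tau$ | $A$ |
|---|---|---|---|
| average | $L$ | $t_1/\sqrt{2\ell}$ | $0$ |
| peak | $\ln L$ | $(t_1-R)/\sqrt{2\ell}$ | $4L/(\theta s)^2$ |

Let $T=2\sqrt{\ell/\theta}$ and $m=(1-2\theta)\tau^2$. Explicitly,
$$m=(1-2\theta)^3\,\frac{4\rho}L\quad\text{(average)},\qquad m=(1-2\theta)(1-4\theta)^2\frac\rho{\ln L}\quad\text{(peak)}.\tag{9}$$

Multiply the densities of $\mathcal N(-T,1/\theta)$ and $\mathcal N(0,\tau^2)$ by $\exp(-A(y-t_1)_+^2/2)$ and normalize. Call the resulting variables $N_0$ and $N_1$. Let $N$ be their mixture, with weights $1-m$ and $m$.

Both normalizing constants lie in $[1/2,1]$. Each density is therefore at most twice the corresponding Gaussian density, and is at least that density on $(-\infty,t_1]$. Using $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, we obtain
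$$\mathbb P[t_2-s<N\le t_2]\ge(1-o(1))\,m,\qquad\beta:=\mathbb P[N>t_2]\le e^{-(1+\theta)L}.\tag{10}$$
The first bound holds because $t_2-s=-\theta s$ and $\tau\to0$. In the average case, the second follows from $\theta T^2/2=2L$ and $t_2/t_1\ge1+\theta$. In the peak case, it follows from $A(t_2-t_1)^2/2=2L$.

Since $mT^2=O(1)$, there is also a constant $K$ such that
$$\mathbb E(N+T)^2\le2\big(1/\theta+m(T^2+\tau^2)\big)\le K/2.$$

*2) Divergence between shifts.* Write the density of $N_j$ as $e^{-V_j}$, and put $\lambda_0=\theta$ and $\lambda_1=\tau^{-2}$. Then $\mathbb EV_j'(N_j)=0$, and $V_j''(y)=\lambda_j+A\mathbb 1\{y>t_1\}$ almost everywhere. Taylor's formula gives
$$\mathrm{KL}(P_{N_j+x}\|P_{N_j})=\mathbb E[V_j(N_j+x)-V_j(N_j)]\le\frac{x^2}2\big(\lambda_j+A\,\mathbb P[N_j>t_1-|x|]\big).$$
We have $(1-m)\lambda_0+m\lambda_1\le1-\theta$. In the peak case, $\mathbb P[N_0>t_1-R]\le L^{-2}$ and $\mathbb P[N_1>t_1-R]\le L^{-1}$. For $|x|\le R$, the weighted sum of the terms containing $A$ is thus at most $A(L^{-2}+m/L)=o(1)$. By joint convexity of the divergence, for large $L$,
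$$\mathrm{KL}(P_{N+x}\|P_N)\le x^2/2.\tag{11}$$
This holds for all $x$ in the average case, and for $|x|\le R$ in the peak case.

*3) The vector noise.* Let $\mathbf Y$ have independent coordinates, with $Y_1=N+T$ and $Y_i\sim\mathcal N(0,1-K/d)$ for $i\ge2$. Let $\mathbf Y'$ be $\mathbf Y$ conditioned on $N\le t_2$. Since $\beta\le1/2$, both have power at most $d$. By (11), every input that obeys the constraint satisfies
$$I(\mathbf X;\mathbf X+\mathbf Y)\le\int\mathrm{KL}(P_{\mathbf Y+\mathbf x}\|P_{\mathbf Y})\,P_{\mathbf X}(\mathrm d\mathbf x)\le\frac\rho{1-K/d}.$$
Revealing the indicator of $N\le t_2$, which is independent of $\mathbf X$, adds at most $H_{\rm b}(\beta)$ to the mutual information. Hence
$$(1-\beta)\,I(\mathbf X;\mathbf X+\mathbf Y')\le I(\mathbf X;\mathbf X+\mathbf Y)+H_{\rm b}(\beta).$$
By (2), the excess leakage is $O(1/d)$ for $\mathbf Y$ and $O(1/d+Le^{-(1+\theta)L})$ for $\mathbf Y'$.

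*4) The LDP curve.* Shift the first coordinate by $s$, and take $\mathcal E=\{y_1>T+t_2\}$.

If $L=\epsilon$, use $\mathbf Y$. It is eventually $\eta$-optimal because $d\eta\to\infty$. By (10),
$$\delta_{\mathbf Y}(\epsilon)\ge(1-o(1))m-e^{-\theta L}=(1-o(1))m.$$

Otherwise $\eta=\rho e^{-L}$, so $\mathbf Y'$ is eventually $\eta$-optimal. As $\mathbb P[\mathbf Y'\in\mathcal E]=0$, (10) gives $\delta_{\mathbf Y'}(\epsilon)\ge\delta_{\mathbf Y'}(\infty)\ge(1-o(1))m$.

Since $\theta$ can be taken arbitrarily small, (9) completes both proofs.

### E. Proof of Theorem 3

*1) Part (a).* Take $w$ from Lemma 2. If $\mathbf Y$ is symmetric, the matrix $\int\nabla w\,\nabla w^{\mathsf T}\,\mathrm d\Gamma$ commutes with all signed permutations, so it is a multiple of the identity. Thus $s^2\|\partial_{\mathbf n}w\|_\Gamma^2\le4\eta$ and $\vartheta_{\mathbf n}\le5\sqrt\eta$ for every $\mathbf n$. Without symmetry, we still have $\vartheta_{\mathbf n}\le5\sqrt{d\eta}$. Lemma 3 gives both versions of (4).

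It remains to deduce the bound on $\delta_{\mathbf Y}$ from (4). Put $\vartheta=5\sqrt\eta$. We claim that $\delta_{\mathbf Y}(\epsilon)\le4B_{4\vartheta^2}(\epsilon)$. This is trivial if $\vartheta>1$, since then $B_{4\vartheta^2}=1$. Otherwise, let $q=\mathbb P[\mathbf Y\in\mathcal E]$, and define
$$q'=\min\{1,(\sqrt q+\vartheta)^2\},\quad x=\sqrt{\Psi(q')},\quad y=\sqrt{e^\epsilon q},\quad y_0=(y-\vartheta)_+.$$
Then $x\ge\vartheta$. Also $e^{\epsilon/2}(\sqrt{q'}-2\vartheta)_+\le y_0$, so $x^2-y_0^2\le B_{4\vartheta^2}(\epsilon)$.

By (4), it suffices to bound $(x+\vartheta)^2-y^2$. If $y\le\vartheta$, this is at most $4x^2=4(x^2-y_0^2)$. If $y>\vartheta$, it equals
$$(x-y_0)(x+y_0+2\vartheta)\le3(x^2-y_0^2)_+.$$
The claim follows. Finally, replacing $q$ by $q/100$ in (3) and using the concavity of $\Psi$ shows that $B_{100\eta}\le100B_\eta$.

*2) Part (b).* We use Ihara's bound [4]: if $\mathbb E\|\mathbf Y\|^2=d$, then
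$$\mu^{\rm av}(\mathbf Y)\le\mu_*^{\rm av}+\mathrm{KL}(P_{\mathbf Y}\|\Gamma).\tag{12}$$
It follows from bounding the output entropy by that of a Gaussian vector.

We may assume $\eta\le1$, since $B_\eta=B_1$ for $\eta\ge1$. Let $q>0$ attain the maximum in (3), and put $\lambda=(1-\sqrt{\eta/q})_+^2$. Then
$$B_\eta(\epsilon)=\Psi(q)-e^\epsilon\lambda q,\qquad(1-\lambda)^2q\le4\eta.$$
Define $t>2$ by $\Phi(-t)=q/400$, and let $s'=\min\{s,t\}$. We have $\Phi(s'-t)\ge\Psi(q)/400$. This follows from concavity if $s'=s$, and from $\Phi(0)=1/2$ otherwise.

Cut $(t,\infty)$ into consecutive intervals of length $s'$, and assign them alternately to two sets. The values of $\Gamma(\mathcal A-s')-e^\epsilon\lambda\Gamma(\mathcal A)$ on these two sets sum to at least $B_\eta(\epsilon)/400$. So one of them, $\mathcal A$, satisfies
$$\Gamma(\mathcal A-s')-e^\epsilon\lambda\,\Gamma(\mathcal A)\ge B_\eta(\epsilon)/800.\tag{13}$$
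The set $\mathcal A-s'$ is disjoint from $\mathcal A\cup(-\mathcal A)$.

We thin the Gaussian density on $\mathcal A\cup(-\mathcal A)$ and restore its variance on $\mathcal S=\{1<|y|<2\}$. Let
$$g=(1-\lambda)\mathbb 1_{\mathcal A\cup(-\mathcal A)},\qquad h=1-g+\alpha\mathbb 1_{\mathcal S},\qquad\alpha=\frac{\int(y^2-1)g\,\mathrm d\Gamma}{\int_{\mathcal S}(y^2-1)\,\mathrm d\Gamma}\ge0.$$
The denominator is $2(\phi(1)-2\phi(2))>1/4$, so Cauchy–Schwarz gives $\alpha^2\le32\|g\|_\Gamma^2$. Since $\|g\|_\Gamma^2\le\eta/50$ and $\Gamma(\mathcal S)<1/3$, we get $\|h-1\|_\Gamma^2\le\eta/4$. In particular, $\bar h=\int h\,\mathrm d\Gamma\in[1/2,3/2]$.

The noise $Y$ with density $h\phi/\bar h$ is symmetric and has unit variance. Bounding the divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_Y\|\Gamma)\le\|h-1\|_\Gamma^2/\bar h^2\le\eta,$$
so $Y$ is $\eta$-optimal by (12). As $h=\lambda$ on $\mathcal A$ and $h\ge1$ on $\mathcal A-s'$, (13) gives
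$$\delta_Y(\epsilon)\ge\frac{B_\eta(\epsilon)}{800\,\bar h}\ge\frac{B_\eta(\epsilon)}{1200}.$$

*3) Part (c).* Fix $0<\beta<1-e^{-\eta/d}$, so that $\beta<1/2$. Let $\mathcal H_n=\{y:\operatorname{dist}(ny,\mathbb Z)<\beta/2\}$, and let $G_n$ be a standard normal variable conditioned to avoid $\mathcal H_n$. As $n\to\infty$, averaging over the periods of $\mathcal H_n$ gives
$$\mathrm{KL}(P_{G_n}\|\Gamma)\to-\ln(1-\beta)<\frac\eta d,\qquad\mathbb EG_n^2\to1,\qquad\mathbb P\Big[G_n+\frac1{2n}\in\mathcal H_n\Big]\to\frac\beta{1-\beta}>\beta.$$
Rescaling $G_n$ to unit variance does not increase its divergence from $\Gamma$. By (12), $d$ independent rescaled copies form an $\eta$-optimal noise for large $n$.

Now shift every coordinate by half a period. This shift has norm $O(\sqrt d/n)$, which is eventually at most $s$. It moves the noise into a set of original probability zero with probability at least $1-(1-\beta)^d$. Letting $\beta\uparrow1-e^{-\eta/d}$ completes the proof. ∎
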